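# The Sample Cost of Efficient Agnostic Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the realizable setting, boosting is computationally efficient and its sample complexity depends on the target error essentially as that of Empirical Risk Minimization (ERM) does. We show that this fails in the agnostic setting, and we determine the loss. Suppose a weak learner with edge $\gamma$ reaches tolerance $\varepsilon_0$ from $d/\varepsilon_0^2$ examples, and assume nothing about the classifiers it returns. ERM then reaches excess error $\varepsilon$ from $O(d/\gamma^3\varepsilon^2)$ examples. We give a polynomial-time booster that uses $O(d/\gamma^3\varepsilon^3)$ examples, improving on $d/\gamma^4\varepsilon^4$. Our main result is that this cubic rate is optimal up to a factor of $\log^2(1/\varepsilon)$. The lower bound is unconditional for black-box boosters that make up to $e^{d/\gamma^2}$ calls, even given unlimited unlabeled data. Under the Learning with Errors (LWE) assumption, it holds for every polynomial-time learning algorithm.

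## 1 Introduction

A class $\mathcal H$ can be learned to excess error $\varepsilon$ from about $\mathrm{VC}(\mathcal H)/\varepsilon^2$ examples by choosing the hypothesis that fits them best. That choice is usually intractable. Boosting replaces it with repeated calls to a weak learner. This paper asks how many additional examples the replacement costs.

**Realizable Boosting.** When some hypothesis is perfect, the dependence on $\varepsilon$ survives. A weak learner that needs $m$ examples yields a strong learner that needs $\tilde O(m/\gamma^2\varepsilon)$ [Freund, 1995]. The argument is by sample compression, so it does not matter what kind of classifiers the weak learner returns.

**Agnostic Boosting.** An agnostic weak learner attains a $\gamma$ fraction of the best in-class correlation, less a tolerance $\varepsilon_0\approx\gamma\varepsilon$. Kalai and Kanade [2009] and Feldman [2010] call it $1/\gamma^2\varepsilon^2$ times on fresh data, which multiplies its sample size by that factor. Ghai and Singh [2024] showed that data can be reused. They obtained $(\log|\mathcal B|)/\gamma^3\varepsilon^3$ examples when the weak hypotheses lie in a small base class $\mathcal B$, and asked whether the gap to ERM can be closed. Later progress has likewise been measured by the complexity of $\mathcal B$.

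A small base class is an extra assumption, and realizable boosting does not need it. It excludes weak learners that store their training data, such as those of Kalai, Mansour and Verbin [2008] and Kothari and Livni [2018]. Without it, the factor $1/\gamma^2\varepsilon^2$ has, to our knowledge, not been improved by any polynomial-time booster.

*We show that the correct factor is $1/\gamma\varepsilon$, up to logarithms. In particular, efficient agnostic boosting cannot in general match ERM.*

| | Sample complexity | Computation |
|---|---|---|
| Kalai and Kanade [2009] | $d/\gamma^4\varepsilon^4$ | polynomial |
| Theorem 2 | $d/\gamma^3\varepsilon^3$ | polynomial |
| Theorem 4 (lower bound) | $d/\gamma^3\varepsilon^3$ | any black-box booster with at most $e^{d/\gamma^2}$ calls |
| Theorem 5 (lower bound) | $d/\gamma^3\varepsilon^3$ | any polynomial-time algorithm, under LWE |
| ERM (Proposition 3) | $d/\gamma^3\varepsilon^2$ | inefficient |

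*Table 1: Examples needed for excess error $\varepsilon$, given a weak learner with sample complexity $d/\varepsilon_0^2$ and unrestricted outputs. Logarithmic factors are omitted.*

### 1.1 Contributions and technical innovations

**Contribution 1: A Cubic Lower Bound.** Theorem 4 shows that black-box boosting needs $\tilde\Omega(d/\gamma^3\varepsilon^3)$ examples or exponentially many calls. The weak learner we construct is valid on every distribution and at every tolerance. It also remains uninformative when the booster fabricates its inputs. The main tool is Lemma 7, which shows that memorizing the sample is nearly enough to meet the agnostic weak learning guarantee.

**Contribution 2: A Separation for All Efficient Algorithms.** Theorem 5 removes the black-box restriction. Under LWE, there is a class with a polynomial-time weak learner using $d/\varepsilon_0^2$ examples, for which every polynomial-time strong learner needs $\tilde\Omega(d/\gamma^3\varepsilon^3)$. The proof turns the one secret test made by our weak learner into an equality test, using list decoding, and then hides it by lockable obfuscation.

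**Contribution 3: A Matching Booster.** Theorem 2 boosts any weak learner that uses $m$ examples with about $m/\gamma\varepsilon$ examples. The analysis uses no uniform convergence, even over the weak hypotheses. It needs only that a learner which sees $m$ out of $n$ random labels cannot predict the others.

## 2 Related work

Agnostic boosting with a restricted base class is studied by Brukhim et al. [2020] and Ghai and Singh [2024, 2025]. Da Cunha et al. [2025] show that its statistical complexity is $\tilde\Theta(\mathrm{VC}(\mathcal B)/\gamma^2\varepsilon^2)$. Da Cunha et al. [2026] attain this in time polynomial in the sample size when the other parameters are fixed. Our lower bounds are consistent with these results, since our weak learner has a large base class.

The closest work in spirit is that of Blanc et al. [2024], who also measure a booster against its weak learner's sample size. They prove an information-theoretic overhead of $\tilde\Omega(1/\gamma^2)$ for smooth realizable boosting. They ask whether distribution-independent boosting has a computational-statistical gap. We exhibit one in the agnostic model. Gaps for other learning problems appear in Decatur et al. [1999] and Daniely et al. [2013]. A weak learner that discloses the target only as a last resort is used by Karbasi and Larsen [2024].

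Our upper bound combines several known ideas.

- Random playout goes back to Cover [1965]. See Rakhlin and Sridharan [2016], and Cesa-Bianchi and Shamir [2011] for its use with loss subgradients.
- Clipping an unconstrained prediction is in the spirit of Cutkosky and Orabona [2018].
- Kothari and Livni [2018] learn from an algorithm that recognizes random labels, with a cubic loss in samples.
- Subsampling from a pool $1/\varepsilon$ times larger converts PAC learners to transductive ones [Asilis et al., 2024].
- Our high-probability step follows Aden-Ali et al. [2023] and Dughmi et al. [2025].

## 3 Problem setting

Let $\mathcal X$ be countable and let $\mathcal D$ be a distribution on $\mathcal X\times\{\pm1\}$. Write
$$\mathrm{corr}_{\mathcal D}(f)=\mathbb E_{\mathcal D}[yf(x)],\qquad \mathrm{opt}_{\mathcal D}=\sup_{h\in\mathcal H}\mathrm{corr}_{\mathcal D}(h).$$
We measure excess error by the gap in correlation, which is twice the gap in 0-1 loss.

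**Definition 1 (Agnostic Weak Learner).** A randomized algorithm $\mathcal W$ is a $\gamma$-agnostic weak learner for $\mathcal H$ with sample complexity $m(\cdot,\cdot)$ if the following holds for all $\varepsilon_0,\delta_0\in(0,1)$ and every distribution $\mathcal D'$. From $m(\varepsilon_0,\delta_0)$ IID examples it returns $b:\mathcal X\to\{\pm1\}$ such that, with probability at least $1-\delta_0$,
$$\mathrm{corr}_{\mathcal D'}(b)\ge\gamma\,\mathrm{opt}_{\mathcal D'}-\varepsilon_0 .$$
It has *rate* $d\ge1$ if $m(\varepsilon_0,\delta_0)\le C_0(d+\ln(1/\delta_0))/\varepsilon_0^2$, where $C_0$ is a fixed, sufficiently large absolute constant.

This is the definition of Ghai and Singh [2024] with the base class removed. Rate $d=\log|\mathcal B|$ is the sample complexity they regard as typical.

A *black-box booster* is told $\mathcal X,\gamma,d,\varepsilon$, but not $\mathcal H$. It may run $\mathcal W$ on arbitrary sequences of any length, with coins of its choice, and it sees the full truth table of each answer. Its other computation is free. If its output classifier calls $\mathcal W$, we count the calls needed to evaluate that classifier on all of $\mathcal X$. In our black-box lower bound, $\mathcal X$ has polynomial size.

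## 4 The algorithm and main results

**Notations.** We take $\mathrm{sign}(0)=1$ and write $\mathrm{clip}$ for projection onto $[-1,1]$. Inner products and norms of vectors are unnormalized. The letters $c,C$ and the $O(\cdot)$ notation involve only absolute constants.

---

**Algorithm 1: Agnostic Boosting via Random Playout**

**Inputs:** weak learner $\mathcal W$, its sample size $m$, block length $n$, and integers $R,N,J,S_0$.

$\mathrm{Fit}(\mathbf x,s)$, for $\mathbf x\in\mathcal X^n$ and $s\in\{\pm1\}^n$:

1. Draw $m$ of the pairs $(x_i,s_i)$ uniformly with replacement, and run $\mathcal W$ on them to get $b$.
2. Return $\frac2\gamma\max\{0,\frac1n\sum_i s_ib(x_i)\}$.

$\mathrm{Play}(\mathbf x)$, for $t=1,\dots,n$:

1. Let $f_t$ be the average of $R$ independent copies of
$$\tfrac n2\big[\mathrm{Fit}(\mathbf x,(s_{<t},+1,\sigma))-\mathrm{Fit}(\mathbf x,(s_{<t},-1,\sigma))\big],\qquad\sigma\sim\mathrm{Unif}\{\pm1\}^{n-t}.$$
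2. Predict a random sign $\hat y_t$ with mean $\mathrm{clip}(f_t)$.
3. Read the label $y_t$ and set the pseudo-label $s_t=\mathrm{sign}(y_t-f_t)$.

$\mathrm{Predict}(S,x)$, for a sample $S$ of size at least $n-1$:

1. Put $x$ at a uniform position $t\in[n]$. Fill the other positions from $S$, uniformly without replacement.
2. Run Play until it produces $\hat y_t$, and return $\hat y_t$.

**Main procedure:**

1. Draw examples $e_1,\dots,e_{n+N-1}$ from $\mathcal D$.
2. Form $J$ classifiers independently. For each, pick $j$ uniformly from $\{n,\dots,n+N-1\}$, then draw and fix all coins of $\mathrm{Predict}(e_{<j},\cdot)$.
3. **Output** the one, $\bar h$, with the highest correlation on $S_0$ fresh examples.

---

**Description of the algorithm.** Fit measures how well the weak learner can fit a labeling of a block of points. Play favors the label that makes the block easier to fit when the remaining labels are random. All calls to the weak learner during one prediction reuse the same block.

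### 4.1 Upper bounds

**Theorem 2 (Boosting with overhead $1/\gamma\varepsilon$).** Let $\mathcal W$ be a $\gamma$-agnostic weak learner, let $\varepsilon_0,\varepsilon,\delta\in(0,1)$, and put $m=m(\varepsilon_0,1/2)$. With suitable parameters, Algorithm 1 draws
$$O\Big(\frac m{\gamma\varepsilon}+\frac1{\gamma^2\varepsilon^2}+\frac{\log(2/\varepsilon\delta)}{\varepsilon^2}\Big)$$
examples and, with probability at least $1-\delta$, achieves
$$\mathrm{corr}_{\mathcal D}(\bar h)\ge\mathrm{opt}_{\mathcal D}-\varepsilon_0/\gamma-\varepsilon .$$
Training and each prediction take $\mathrm{poly}(m,1/\gamma,1/\varepsilon,\log(1/\delta))$ calls to $\mathcal W$, evaluations of weak hypotheses, and other operations.

For a weak learner of rate $d$, take $\varepsilon_0=\gamma\varepsilon$ and rescale $\varepsilon$. This gives $O(d/\gamma^3\varepsilon^3+\log(1/\delta)/\varepsilon^2)$ examples. Unlimited computation saves a factor of $1/\varepsilon$.

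**Proposition 3.** If $\mathcal H$ has a $\gamma$-agnostic weak learner of rate $d$, then $\mathrm{VC}(\mathcal H)=O(d/\gamma^3)$. Hence ERM over $\mathcal H$ needs $O((d/\gamma^3+\log(1/\delta))/\varepsilon^2)$ examples.

### 4.2 Main result for black-box boosters

**Theorem 4 (Black-box lower bound).** Let $d\ge1$, $\gamma\le1/12$ and $\varepsilon\le10^{-4}$. There is a domain of size at most $d/\gamma^3\varepsilon^3$ on which the following holds. Take any black-box booster that makes at most $e^{d/\gamma^2}$ calls and draws at most
$$\frac{c\,d}{\gamma^3\varepsilon^3\log^2(1/\varepsilon)}\tag{1}$$
examples. Then there are a class $\mathcal H$, a $\gamma$-agnostic weak learner for it of rate $d$, and a distribution $\mathcal D$ with uniform marginal, such that the booster reaches correlation $\mathrm{opt}_{\mathcal D}-\varepsilon$ with probability at most $1/4$.

The marginal is known, so unlabeled data does not help. Since $m(\gamma\varepsilon,1/2)=O(d/\gamma^2\varepsilon^2)$, the overhead in Theorem 2 is optimal up to $\log^2(1/\varepsilon)$.

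### 4.3 Extension to all polynomial-time learners

**Theorem 5 (Computational lower bound).** Assume LWE. Let $\gamma(\lambda)\le1/12$ and $\varepsilon(\lambda)\le10^{-4}$ be efficiently computable rationals that are at least $1/\mathrm{poly}(\lambda)$. There are $d=\mathrm{poly}(\lambda)$ and classes $\mathcal H_\lambda$ of polynomial-size circuits with the following properties.

1. $\mathcal H_\lambda$ has a $\gamma$-agnostic weak learner of rate $d$ that runs in time polynomial in $\lambda$ and its sample size.
2. Take any $\mathrm{poly}(\lambda)$-time algorithm that draws at most (1) examples and outputs a circuit. For all large $\lambda$, there is a distribution $\mathcal D$ on which it reaches correlation $\mathrm{opt}_{\mathcal D}-\varepsilon$ with probability at most $1/4$.

## 5 Sketch of the analysis

Both directions depend on how much a weak learner can gain by memorizing. Complete proofs are in the appendix.

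**Outgrowing memorization (Theorem 2).** Let $U_{\mathbf x}(s)=\mathbb E[\mathrm{Fit}(\mathbf x,s)]$, with $m=m(\varepsilon_0,1/2)$.

**Lemma 6.** For all $\mathbf x$, $s$ and $h\in\mathcal H$, and for uniform $\sigma\in\{\pm1\}^n$,
$$\frac1n\sum_is_ih(x_i)\le U_{\mathbf x}(s)+\frac{\varepsilon_0}\gamma,\qquad \mathbb E_\sigma U_{\mathbf x}(\sigma)\le\frac2\gamma\Big(\frac mn+\frac1{\sqrt n}\Big).$$

The first inequality holds for every labeling, including adaptively chosen pseudo-labels. Play converts it into average regret about $\varepsilon_0/\gamma+\mathbb E_\sigma U_{\mathbf x}(\sigma)$. The second inequality makes this small once $n\gtrsim m/\gamma\varepsilon$.

If the weak hypotheses lie in a class $\mathcal B$, the standard Rademacher bound replaces the second inequality by $O(\sqrt{\mathrm{VC}(\mathcal B)/n}/\gamma)$. This is why our lower bounds need a large base class.

**Hiding behind memorization (Theorem 4).** On a domain of size $M$, we bias the labels slightly upward on a random set $A$ and slightly downward elsewhere. The target equals $-1$ except on a secret subset $E\subseteq A$ of relative density $\rho\approx\varepsilon\log(1/\varepsilon)$. It beats the constant $-1$ by $2\varepsilon$, which cannot be matched from about $M$ examples alone.

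Suppose the booster submits $m\le M$ examples whose labels have bias $t$, chosen without knowledge of $E$. The weak learner owes about $\gamma\rho t$ beyond what the constant supplies. Memorization earns about $t^2m/M$. The shortfall is therefore of order at most
$$\min\{\gamma\rho,\ (\gamma\rho)^2M/m\}\le\sqrt{(\gamma\rho)^3M/m}.$$
For $M=d/(\gamma\rho)^3$ this is $\sqrt{d/m}$, the permitted tolerance. So the weak learner has to disclose the target only when its input already points to $E$.

The next lemma makes this precise for arbitrary distributions. Given $k$ examples, the *memorizer* draws $k'\sim\mathrm{Poisson}(k/2)$ and keeps the first $\min\{k',k\}$ of them. It returns the majority label $g(x)$ at each $x\in[M]$. Ties, including those at unseen points, are broken by independent fair coins.

**Lemma 7 (Memorization).** For every distribution $\mathcal D'$ on $[M]\times\{\pm1\}$ and every $\delta\le1/2$, the following holds with probability at least $1-\delta$. For all $u\in[-\frac25,\frac25]^M$,
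$$\mathrm{corr}_{\mathcal D'}(g)\ge\mathrm{corr}_{\mathcal D'}(u)-C\Big(\frac{\|u\|_2^2}k+\frac{\|u\|_4^2}{\sqrt k}+\sqrt{\frac{\ln(1/\delta)}k}\Big).$$

**Publishing the weak learner (Theorem 5).** We let $E$ be the intersection of $A$ with a codeword indexed by a random key. An input that points to $E$ can be list-decoded to that key by a circuit that knows $A$. We lock this circuit with the key and attach it to every example. The labels are independent of the key, so the locked circuit reveals nothing about $A$ to an efficient learner.

## 6 Conclusion

Efficient agnostic boosting multiplies the weak learner's sample size by $\tilde\Theta(1/\gamma\varepsilon)$ in the worst case. For weak learners with the usual quadratic rate, this leaves a factor of $\tilde\Omega(1/\varepsilon)$ between boosting and ERM. It remains open whether a weighted vote of weak hypotheses can achieve the same overhead, and whether Theorem 5 holds for a natural class.

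# Appendix

**Limitations.** The classifier of Theorem 2 calls the weak learner at prediction time, and it needs a weak learner that works under every marginal. The lower bounds assume $\gamma\le1/12$ and lose a factor of $\log^2(1/\varepsilon)$. In Theorem 5, $d$ is a large polynomial in $\lambda/\gamma\varepsilon$.

**Organization of the appendix.** Appendix A proves the upper bounds. Appendix B proves Lemma 7. Appendices C and D prove Theorems 4 and 5.

We use the standard VC bound [Talagrand, 1994]: with probability $1-\delta$, $k$ IID examples estimate all correlations in a class of VC dimension $v$ to within $O(\sqrt{(v+\ln(1/\delta))/k})$.

## A Proofs for the upper bounds

*Proof of Lemma 6.* Fit gives $\mathcal W$ an IID sample from the uniform distribution on the pairs $(x_i,s_i)$. With probability at least $1/2$, its value is therefore at least $\frac2\gamma(\frac\gamma n\sum_is_ih(x_i)-\varepsilon_0)$. It is always nonnegative. This gives the first inequality.

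For the second, condition on the sampled indices, their labels, and the coins of $\mathcal W$. This fixes $b$. The sampled indices contribute at most $m$ to $\sum_i\sigma_ib(x_i)$. The other terms are independent fair signs, so their sum has expected absolute value at most $\sqrt n$. ∎

*Proof of Proposition 3.* Take $\varepsilon_0=\gamma/4$, so that $m=O(d/\gamma^2)$. If $\mathcal H$ shatters $x_1,\dots,x_n$, Lemma 6 gives $\frac34\le\frac2\gamma(\frac mn+\frac1{\sqrt n})$. Hence $n=O(d/\gamma^3)$. The claim about ERM follows from the VC bound. ∎

*Proof of Theorem 2.* Set
$$n=\Big\lceil\frac{16m}{\gamma\varepsilon}+\frac{256}{\gamma^2\varepsilon^2}\Big\rceil,\quad R=\Big\lceil\frac{16n^2}{\gamma^2\varepsilon^2}\Big\rceil,\quad N=\Big\lceil\frac{2048\ln(4/\delta)}{\varepsilon^2}\Big\rceil,\quad J=\Big\lceil\frac{17\ln(4/\delta)}\varepsilon\Big\rceil,$$
and $S_0=\lceil C\ln(J/\delta)/\varepsilon^2\rceil$. The resource bounds follow from these choices. Fix $h\in\mathcal H$ with $\mathrm{corr}_{\mathcal D}(h)\ge\mathrm{opt}_{\mathcal D}-\varepsilon/8$, and put $r=\varepsilon_0/\gamma+\varepsilon/2$.

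**Regret on one block.** Fix any $(x_t,y_t)_{t\le n}$. Let $V_t=\mathbb E_\sigma U_{\mathbf x}(s_{\le t},\sigma)$, and let $\bar f_t$ be the mean of $f_t$ given the earlier rounds. Then $V_{t-1}$ is the average of the two possible values of $V_t$, and $\bar f_t/n$ is half their difference. Whichever $s_t$ occurs, we have
$$n(V_t-V_{t-1})=s_t\bar f_t.$$
Each copy averaged in $f_t$ lies in $[-n/\gamma,n/\gamma]$. Hence $\mathbb E|f_t-\bar f_t|\le n/(\gamma\sqrt R)\le\varepsilon/4$.

For $a\in[-1,1]$ we have $|y_t-a|=1-y_ta$. Therefore
$$y_t\big(h(x_t)-\mathrm{clip}(f_t)\big)\le|y_t-f_t|-|y_t-h(x_t)|\le s_t\big(h(x_t)-f_t\big),$$
where the last step uses $|y_t-f_t|=s_t(y_t-f_t)$. Average over $t$ and apply Lemma 6, which also gives $V_0\le\varepsilon/4$:
$$\mathbb E\Big[\frac1n\sum_ty_t(h(x_t)-\hat y_t)\Big]\le\mathbb E\Big[V_n+\frac{\varepsilon_0}\gamma-(V_n-V_0)\Big]+\frac\varepsilon4\le r.\tag{2}$$

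**From blocks to the population.** Write $e_j=(x_j,y_j)$. For $n\le j<n+N$, let $P_j(x)$ be the mean of $\mathrm{Predict}(e_{<j},x)$ over its coins. It is symmetric in $e_{<j}$. Put
$$\Delta_j=y_j(h(x_j)-P_j(x_j))\in[-2,2].$$
In forward time, $\mathbb E[\Delta_j\mid e_{<j}]=\mathrm{corr}_{\mathcal D}(h)-\mathrm{corr}_{\mathcal D}(P_j)$.

In reverse time, condition on the multiset $\{e_1,\dots,e_j\}$ and on $e_{>j}$. This determines every $\Delta_{j'}$ with $j'>j$, and it leaves $e_j$ uniform in the multiset. The block built by $\mathrm{Predict}(e_{<j},x_j)$ is then a uniform ordered $n$-tuple drawn without replacement from the multiset. The position of $e_j$ is uniform and independent of that tuple. By (2), the conditional mean of $\Delta_j$ is at most $r$.

Apply the Azuma–Hoeffding inequality in each direction with deviation $\varepsilon/16$. Each application fails with probability at most $e^{-N\varepsilon^2/2048}\le\delta/4$. When both succeed,
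$$\frac1N\sum_j\mathrm{corr}_{\mathcal D}(P_j)\ge\mathrm{corr}_{\mathcal D}(h)-r-\frac\varepsilon8 .$$

**Selection.** Given the examples, the correlation of each of the $J$ classifiers lies in $[-1,1]$, and its mean is the left side above. By Markov's inequality, it is at least that mean minus $\varepsilon/8$ with probability at least $\varepsilon/17$. So some classifier achieves this, except with probability $\delta/4$.

By Hoeffding's inequality, validation loses at most another $\varepsilon/8$, except with probability $\delta/4$. The total loss is $r+4(\varepsilon/8)=\varepsilon_0/\gamma+\varepsilon$. ∎

## B Proof of the memorization lemma

Let $p_x$ be the probability of $x$ under $\mathcal D'$, and let $w_x=p_x\mathbb E[y\mid x]$. Then $\mathrm{corr}_{\mathcal D'}(f)=\langle w,f\rangle$. Put $\mu=k/2$.

If $k<6\ln(2/\delta)$, the claim is trivial for large $C$. Otherwise $\Pr[k'>k]\le e^{-k/6}\le\delta/2$, so it suffices to analyze the untruncated Poisson sample with failure probability $\delta/2$. In that sample, the label sums $Z_x$ are independent across $x$. Each is a difference of independent Poisson variables with means $\mu_\pm=\mu(p_x\pm w_x)/2$.

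Points with $w_x=0$ do not affect either correlation. By symmetry, assume $w_x>0$ at the others.

**The mean.** For every integer $j>0$ we have $\Pr[Z_x=j]\ge\Pr[Z_x=-j]$. So $\mathbb Eg(x)\ge\mathbb E\phi(Z_x)$ for every odd $\phi$ bounded by $1$. The Poisson characteristic function gives
$$\mathbb Eg(x)\ge\mathbb E\sin(\omega Z_x)=e^{-\mu p_x(1-\cos\omega)}\sin(\mu w_x\sin\omega).$$
Choose $\omega=\min\{(1+\mu p_x)^{-1/2},(\mu w_x)^{-1}\}$. The exponential factor is at least $e^{-1/2}$. Using $\sin t\ge t\sin1$ on $[0,1]$ twice, together with $e^{-1/2}\sin^21>2/5$, we get
$$\mathbb Eg(x)\ge\frac25\min\Big\{1,\frac{\mu w_x}{\sqrt{1+\mu p_x}}\Big\}.$$
For $|u_x|\le2/5$, it follows that
$$w_xu_x-w_x\mathbb Eg(x)\le\frac58\,u_x^2\,\frac{\sqrt{1+\mu p_x}}\mu .$$
Indeed, the left side is nonpositive when the minimum equals $1$. Otherwise the bound follows by maximizing a quadratic in $w_x$.

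Sum over $x$, using $\sqrt{1+\mu p_x}\le1+\sqrt{\mu p_x}$ and $\sum_xu_x^2\sqrt{p_x}\le\|u\|_4^2$:
$$\langle w,u\rangle-\mathbb E\langle w,g\rangle\le\frac{\|u\|_2^2}\mu+\frac{\|u\|_4^2}{\sqrt\mu}.\tag{3}$$

**Concentration.** Let $q_x=\Pr[g(x)=-1]\in(0,\frac12)$. A Chernoff bound gives
$$q_x\le\Pr[Z_x\le0]\le e^{-(\sqrt{\mu_+}-\sqrt{\mu_-})^2}\le e^{-\mu w_x^2/(2p_x)}.$$
The inequality of Kearns and Saul [1998] (see Berend and Kontorovich [2013]) states that $B\sim\mathrm{Bernoulli}(q)$ satisfies, for all real $t$,
$$\mathbb Ee^{t(B-q)}\le\exp\Big(\frac{(1-2q)t^2}{4\ln((1-q)/q)}\Big).$$
For $q<1/2$ the right side is at most $\exp(t^2/(4\ln(1/q)))$, because $-\ln(1-q)\le2q\ln(1/q)$. Writing $g(x)=1-2B$, we obtain
$$\mathbb E\,e^{-tw_x(g(x)-\mathbb Eg(x))}\le e^{t^2w_x^2/\ln(1/q_x)}\le e^{2t^2p_x/\mu}.$$
The product of these bounds over $x$ is at most $e^{2t^2/\mu}$. Hence, with probability at least $1-\delta/2$,
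$$\langle w,g\rangle\ge\mathbb E\langle w,g\rangle-\sqrt{8\ln(2/\delta)/\mu}.$$
This event does not involve $u$, so (3) completes the proof. ∎

## C Proofs for the main result

Let $\ell=\lceil\ln(1/\varepsilon)\rceil$ and $\beta=1/(12\ell)$. Let $\rho$ be the smallest power of two with $\rho\ge96\varepsilon\ell$. Set
$$M=\lceil d/(\gamma\rho)^3\rceil,\qquad D=\lceil d/\gamma^2\rceil .$$
Our assumptions on $\gamma$ and $\varepsilon$ give $\rho\le1/8$, $144\le D\le M$, and $1/\varepsilon\le M\le d/\gamma^3\varepsilon^3$. For small enough $c$, the quantity (1) is at most $\ell M$.

### C.1 The weak learner

For $E\subseteq A\subseteq[M]$, define
$$h_E=-\mathbf 1+2\cdot\mathbf 1_E,\qquad \xi=\mathbf 1_E-\rho\mathbf 1_A.$$
The learner $\mathcal W_{A,E}$ splits its input into three parts of equal size $k$, discarding at most two examples. If $k=0$, it returns $-\mathbf 1$.

1. Run the memorizer on the first part to get $g$.
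2. Let $z_x$ be the sum of the labels at $x$ in the second part, divided by $k$. Let $K$ index the $D$ largest values of $|z_x|$, with ties broken by index. Let $z^\circ$ be $z$ with the coordinates in $K$ set to zero. The input *triggers* if
$$\langle z^\circ,\xi\rangle>\sqrt D\,\|z^\circ\|_2.\tag{4}$$
3. The *candidates* are $-\mathbf 1$ and $g$, together with $h_E$ if the input triggers. Return the candidate with the highest correlation on the third part, with ties broken in that order.

The split into $K$ and its complement follows Montgomery-Smith [1990].

**Lemma 8.** Fix any $E\subseteq A\subseteq[M]$, any distribution $\mathcal D'$ and any $\delta\in(0,1)$. Put $\Lambda=\sqrt{(d+\ln(1/\delta))/k}$. With probability at least $1-\delta$, some candidate has correlation at least $\gamma\,\mathrm{corr}_{\mathcal D'}(h_E)-O(\Lambda)$.

*Proof.* We may assume $\Lambda\le1$. Define $w$ as in Appendix B, so that $\mathbb Ez=w$. Let
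$$\mathcal V=\{v\in\mathbb R^M:\|v\|_\infty\le2,\ \|v\|_2\le2\sqrt D\}.$$
With probability at least $1-\delta$, the conclusion of Lemma 7 holds with parameter $\delta/3$, and also
$$\langle w-z,\xi\rangle\le O(\Lambda),\qquad\gamma\sup_{v\in\mathcal V}\langle z-w,v\rangle\le O(\Lambda).\tag{5}$$
The first bound is Hoeffding's inequality. For the second, the supremum has mean at most $2\sqrt D\,\mathbb E\|z-w\|_2\le2\sqrt{D/k}$, and $\gamma^2D\le2d$. Changing one example moves the supremum by at most $4/k$, so McDiarmid's inequality applies. Condition on these events.

**Case A: The input triggers.** If $\langle w,h_E\rangle\ge0$, the candidate $h_E$ suffices. Otherwise $g$ suffices, by Lemma 7 with $u=0$.

**Case B: The input does not trigger.** Since $\|\xi\|_\infty\le1$,
$$\langle z,\xi\rangle\le\sum_{x\in K}|z_x|+\sqrt D\,\|z^\circ\|_2 .$$
The right side is at most $\langle z,v\rangle$ for some $v\in\mathcal V$, chosen as follows.

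- If $\|z^\circ\|_2>\sqrt D\|z^\circ\|_\infty$, take $v=\mathrm{sign}(z)$ on $K$ and $v=\sqrt D\,z^\circ/\|z^\circ\|_2$ elsewhere.
- Otherwise $\sqrt D\|z^\circ\|_2\le D\|z^\circ\|_\infty\le\sum_{x\in K}|z_x|$. Take $v=2\,\mathrm{sign}(z)$ on $K$ and zero elsewhere.

By (5),
$$\gamma\langle w,\mathbf 1_E\rangle\le\gamma\rho\langle w,\mathbf 1_A\rangle+\gamma\langle w,v\rangle+O(\Lambda).$$
Define
$$u=\frac{2\gamma}{1-\gamma}\cdot\begin{cases}v+\rho\mathbf 1_A&\text{if }\gamma\rho>\Lambda,\\ v&\text{if }\gamma\rho\le\Lambda.\end{cases}$$
Since $\|w\|_1\le1$, in both cases
$$2\gamma\langle w,\mathbf 1_E\rangle\le(1-\gamma)\langle w,u\rangle+O(\Lambda).$$

We now apply Lemma 7 to $u$. First, $\|u\|_\infty\le\frac2{11}\cdot\frac{17}8<\frac25$. Next,
$$\frac{\|\gamma v\|_2^2}k\le\frac{8d}k\le8\Lambda,\qquad\|\gamma v\|_4^2\le\|\gamma v\|_\infty\|\gamma v\|_2=O(\sqrt d).$$
When $\gamma\rho>\Lambda$, the bound $M\le2d/(\gamma\rho)^3$ also gives
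$$\frac{\|\gamma\rho\mathbf 1_A\|_2^2}k\le\frac{2d}{\gamma\rho k}\le2\Lambda,\qquad\|\gamma\rho\mathbf 1_A\|_4^2\le(\gamma\rho)^2\sqrt M\le\sqrt{2d}.$$
Lemma 7 therefore yields $\langle w,u\rangle\le\langle w,g\rangle+O(\Lambda)$. Consequently,
$$\gamma\langle w,h_E\rangle=\gamma\langle w,-\mathbf 1\rangle+2\gamma\langle w,\mathbf 1_E\rangle\le\gamma\langle w,-\mathbf 1\rangle+(1-\gamma)\langle w,g\rangle+O(\Lambda).$$
The better of $-\mathbf 1$ and $g$ thus suffices. ∎

By Hoeffding's inequality, selection on the third part loses another $O(\Lambda)$, except with probability $\delta$. So for every $E\subseteq A$, the algorithm $\mathcal W_{A,E}$ is a $\gamma$-agnostic weak learner of rate $d$ for $\{h_E\}$.

### C.2 The hard distribution

Include each point of $[M]$ in $A$ independently with probability $1/4$. Let $\theta_x=1$ on $A$ and $\theta_x=-1$ elsewhere. Under $\mathcal D_A$, the point $x$ is uniform and $\mathbb E[y\mid x]=\beta\theta_x$. Define
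$$\mathrm{gain}(f)=\mathrm{corr}_{\mathcal D_A}(f)-\mathrm{corr}_{\mathcal D_A}(-\mathbf 1)=\frac{2\beta}M\sum_{x:f(x)=1}\theta_x.$$
For $E\subseteq A$,
$$|E|\ge\rho M/8\quad\Longrightarrow\quad\mathrm{gain}(h_E)\ge\beta\rho/4\ge2\varepsilon.\tag{6}$$

**Lemma 9.** Suppose $f$ is computed from $n\le\ell M$ examples of $\mathcal D_A$ and from independent randomness. Then $\Pr[\mathrm{gain}(f)\ge\varepsilon]\le1/8$, where the probability includes the draw of $A$.

*Proof.* Let $Z_x$ be the sum of the labels observed at $x$. Call $x$ *exposed* if $Z_x\ge2\ell$. Since $\cosh1+\beta\sinh1\le2$, we have $\mathbb Ee^{Z_x}\le(1+1/M)^n\le e^\ell$. Each point is therefore exposed with probability at most $e^{-\ell}\le\varepsilon$. By Markov's inequality, at most $10\varepsilon M$ points are exposed, except with probability $1/10$.

Condition on the sample and the extra randomness. This fixes $f$ and leaves the $\theta_x$ independent. At an unexposed point, the posterior odds that $\theta_x=1$ are
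$$\frac13\Big(\frac{1+\beta}{1-\beta}\Big)^{Z_x}\le\frac13\exp\Big(\frac{4\ell\beta}{1-\beta}\Big)\le\frac12 .$$
So the conditional mean of $2^{\theta_x}$ is at most $\frac13\cdot2+\frac23\cdot\frac12=1$. By Markov's inequality, the sum of $\theta_x$ over the unexposed points with $f(x)=1$ is less than $6$, except with probability $1/64$.

Outside these two events, $\mathrm{gain}(f)\le2\beta(10\varepsilon+6/M)\le32\beta\varepsilon<\varepsilon$. Finally, $\frac1{10}+\frac1{64}<\frac18$. ∎

### C.3 Proof of Theorem 4

Draw $A$ as above. Form $E$ by keeping each point of $A$ independently with probability $\rho$. The instance is $\mathcal H=\{h_E\}$, with weak learner $\mathcal W_{A,E}$ and distribution $\mathcal D_A$.

Let $\mathcal W_0$ be the version of the weak learner that never triggers. It depends on neither $A$ nor $E$. Run the booster with $\mathcal W_0$. By Lemma 9, its gain is at least $\varepsilon$ with probability at most $1/8$.

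Given $A$, this entire run is independent of $E$. Condition on $A$ and the run. For each call,
$$\langle z^\circ,\xi\rangle=\sum_{x\in A}z_x^\circ(\mathbf 1_E(x)-\rho)$$
is a sum of independent centered terms with ranges of length $|z^\circ_x|$. By Hoeffding's inequality, (4) holds with probability at most $e^{-2D}$. This is true for any input, whether or not it is IID.

There are at most $e^D$ calls. Except with probability $e^{-D}$, none of them triggers, and the run with $\mathcal W_{A,E}$ coincides with the run with $\mathcal W_0$.

A Chernoff bound gives $|E|\ge\rho M/8$, except with probability $e^{-\rho M/32}$. In that case, (6) shows that success requires gain at least $\varepsilon$. The success probability, averaged over $(A,E)$, is thus at most
$$\tfrac18+e^{-D}+e^{-\rho M/32}<\tfrac14,$$
using $D\ge144$ and $\rho M\ge\gamma^{-3}$. Some fixed pair $(A,E)$ satisfies the same bound. ∎

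## D Proofs for the extension to polynomial-time learners

We use two published results. LWE is assumed with a subexponential modulus-to-noise ratio, and it enters only through the first.

**Theorem 10 (Lockable obfuscation [Goyal et al., 2017, 2020; Wichs and Zirdelis, 2017]).** Under LWE there are polynomial-time algorithms Obf and Sim (randomized) and Eval (deterministic) with the following properties. Let $P$ be a polynomial-size circuit with $\lambda$ output bits, let $\alpha\in\{0,1\}^\lambda$ be a lock, and let $\mathsf{msg}$ be a message.

1. Except with negligible probability over $\pi\leftarrow\mathrm{Obf}(P,\alpha,\mathsf{msg})$, we have $\mathrm{Eval}(\pi,v)=\mathsf{msg}$ for all $v$ with $P(v)=\alpha$. We call such a string $\pi$ *correct* for $(P,\alpha,\mathsf{msg})$.
2. Suppose a polynomial-time adversary chooses $(P,\mathsf{msg})$, and $\alpha$ is uniform, independent and hidden. Then the adversary has negligible advantage in distinguishing $\pi$ from the output of Sim, which receives only $\lambda$ and the size parameters of $P$ and $\mathsf{msg}$.

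**Theorem 11 (Guruswami and Sudan [1999]).** Let $\mathbb F$ be a finite field and let $G\subseteq\mathbb F^2$. All polynomials of degree at most $\lambda$ whose graphs contain more than $\sqrt{\lambda|G|}$ points of $G$ can be listed in time $\mathrm{poly}(|\mathbb F|,\lambda)$.

### D.1 A list-decodable family of sets

Keep $\ell,\beta,\rho$ from Appendix C, and put $\eta=\gamma\rho^3/4$. Let $Q$ be the smallest power of two exceeding $64\lambda/\eta^3$, and set $d=(\gamma\rho Q)^3$. The parameters of Appendix C then satisfy
$$M=Q^3,\qquad D\ge4\eta M,\qquad Q\le d\le\mathrm{poly}(\lambda).$$
Identify $[M]$ with $\mathbb F_Q^3$, and fix $I\subseteq\mathbb F_Q$ of size $\rho Q$. For $\alpha\in\{0,1\}^\lambda$, let $p_\alpha$ be the polynomial with coefficient vector $\alpha$. Define
$$T_\alpha=\{(a,b,c)\in\mathbb F_Q^3:\ b\,p_\alpha(a)+c\in I\}.$$
Each $T_\alpha$ has exactly $\rho M$ elements. The next lemma is a standard argument for decoding concatenated codes; compare Guruswami and Sudan [2000].

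**Lemma 12.** Given $z\in\{-M,\dots,M\}^M$, one can compute in time $\mathrm{poly}(Q)$ a list containing every $\alpha$ with
$$\langle z,\mathbf 1_{T_\alpha}-\rho\mathbf 1\rangle>\sqrt{\eta M}\,\|z\|_2 .$$

*Proof.* Assume $z\ne0$, and call the right side $\tau$. For $v\in\mathbb F_Q$, let $\phi_v(b,c)=\mathbb 1[bv+c\in I]-\rho$. For $v\ne v'$, the map $(b,c)\mapsto(bv+c,bv'+c)$ is a bijection of $\mathbb F_Q^2$. So the $\phi_v$ are orthogonal, and each has norm at most $Q$.

Put $s_{a,v}=\sum_{b,c}z_{a,b,c}\,\phi_v(b,c)$. Bessel's inequality gives $\sum_{a,v}s_{a,v}^2\le Q^2\|z\|_2^2$. Hence the set
$$G=\{(a,v):s_{a,v}\ge\tau/(2Q)\}$$
has at most $4Q/\eta$ elements.

Suppose $\alpha$ satisfies the stated inequality, which reads $\sum_as_{a,p_\alpha(a)}>\tau$. Let $t$ be the number of points of $G$ on the graph of $p_\alpha$. The other points of the graph contribute at most $\tau/2$. By Cauchy–Schwarz, $\sqrt t\,Q\|z\|_2>\tau/2$, so $t>\eta Q/4$. Our choice of $Q$ gives $t^2>\lambda|G|$, and Theorem 11 finds $p_\alpha$. ∎

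Let $L=\mathrm{poly}(Q)$ bound the length of the list. For $A\subseteq[M]$ and $i\in[L]$, let $P_A(z,i)$ be the $i$-th entry of the list for the coordinatewise product $z\mathbf 1_A$, or $0^\lambda$ if there is no such entry. We implement $P_A$ as one fixed circuit with $A$ hard-wired, so its size parameters do not depend on $A$.

### D.2 Proof of Theorem 5

**The class.** A point of the domain is a pair $(\pi,x)$. Here $x\in[M]$, and the *tag* $\pi$ is a string of the length produced by Obf on these circuits. Let $h_{\pi,E}(\pi',x)$ equal $h_E(x)$ if $\pi'=\pi$, and $-1$ otherwise. Define
$$\mathcal H_\lambda=\{h_{\pi,A\cap T_\alpha}:\ \pi\text{ is correct for }(P_A,\alpha,A)\}.$$
The message is $A$ alone, so it does not depend on the lock.

**Candidates for one tag.** Split the input into three parts of size $k$. Given a tag $\pi$, we process the first two parts as follows. Remove the tag from the examples that carry $\pi$. Replace every other example by the point $1\in[M]$ with a fresh fair label. If the input is IID from $\mathcal D'$, the result is IID from a distribution $\mathcal D'_\pi$ with
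$$\mathrm{corr}_{\mathcal D'_\pi}(f)=\mathbb E_{\mathcal D'}\big[yf(x)\mathbb 1[\pi'=\pi]\big].$$
Compute $g$ and $z^\circ$ as in Appendix C.1, and take $-\mathbf 1$ and $g$ as candidates.

If $z^\circ\ne0$, rescale it so that $\|z^\circ\|_\infty=M$, and round each coordinate toward zero to get an integer vector $\bar z$. For every $i\in[L]$, run $\mathrm{Eval}(\pi,(\bar z,i))$. Whenever it returns a set $A'\subseteq[M]$, compute $\alpha'=P_{A'}(\bar z,i)$ and add the candidate $h_{A'\cap T_{\alpha'}}$.

Suppose $\pi$ is correct for $(P_A,\alpha,A)$, and the input triggers for $E=A\cap T_\alpha$. Condition (4) is unchanged by rescaling. After rescaling, $\|z^\circ\|_2\ge M$ and $\|z^\circ\|_2\ge\|\bar z\|_2$. Hence
$$\langle\bar z\mathbf 1_A,\mathbf 1_{T_\alpha}-\rho\mathbf 1\rangle=\langle\bar z,\xi\rangle\ge\langle z^\circ,\xi\rangle-M>(\sqrt D-1)\|z^\circ\|_2\ge\sqrt{\eta M}\,\|\bar z\mathbf 1_A\|_2 .$$
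By Lemma 12, some $i$ has $P_A(\bar z,i)=\alpha$. For that $i$, Eval returns $A$, and $h_E$ becomes a candidate. So our candidates include all those of $\mathcal W_{A,E}$, and Lemma 8 applies to them.

**The weak learner.** Run this procedure for every tag in the first part. Extend each candidate to the points with other tags in two ways, by $+1$ and by $-1$. Add the two constant classifiers. Return the classifier with the highest correlation on the third part. This takes time $\mathrm{poly}(\lambda,k)$.

To verify the guarantee, let $h_{\pi,E}$ be optimal for $\mathcal D'$. Let $\Lambda$ be as in Lemma 8, and assume $\Lambda\le1$.

- If the tag $\pi$ has probability less than $\Lambda$, one of the constants has correlation at least $\gamma\,\mathrm{opt}_{\mathcal D'}-2\Lambda$.
- Otherwise $\pi$ occurs in the first part, except with probability $e^{-\Lambda k}\le\delta$. By Lemma 8, except with probability $\delta$, some candidate earns at least $\gamma\,\mathrm{corr}_{\mathcal D'_\pi}(h_E)-O(\Lambda)$ on this tag. On the other tags, its better extension earns the absolute value of what $h_{\pi,E}$ earns there. Its total correlation is at least $\gamma\,\mathrm{opt}_{\mathcal D'}-O(\Lambda)$.

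The classifiers are independent of the third part. On any $v$ points they realize at most $2+2v(L+2)$ patterns, since those points carry at most $v$ tags. Their VC dimension is therefore $O(\log Q)=O(d)$. By the VC bound, the final selection loses $O(\Lambda)$, except with probability $\delta$. This proves the first claim.

**Hardness.** Draw $A$ as in Appendix C.2, draw $\alpha$ uniformly and independently, and let $\pi\leftarrow\mathrm{Obf}(P_A,\alpha,A)$. Let $\mathcal D$ be $\mathcal D_A$ with the tag $\pi$ attached to every point.

Except with probability $o(1)$, the string $\pi$ is correct and $|A\cap T_\alpha|\ge\rho M/8$. In that case, by (6), a learner succeeds only if its output $\bar h$ satisfies $\mathrm{gain}(\bar h(\pi,\cdot))\ge\varepsilon$.

Given a polynomial-time learner that uses at most $\ell M$ examples, we build an adversary for Theorem 10.

1. Draw $A$, submit $(P_A,A)$, and receive a string $\pi$.
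2. Run the learner on examples from $\mathcal D_A$ tagged with $\pi$.
3. Evaluate its output on the $M$ points with tag $\pi$, and accept if the gain is at least $\varepsilon$.

This adversary runs in polynomial time and never uses $\alpha$. If $\pi$ comes from Sim, it is independent of $A$ and of the untagged examples. Lemma 9 then bounds the acceptance probability by $1/8$. By Theorem 10, the acceptance probability for a real obfuscation is at most $1/8+o(1)$.

The learner thus succeeds with probability at most $1/8+o(1)$, averaged over $\mathcal D$. For all large $\lambda$, some fixed $\mathcal D$ makes its success probability at most $1/4$. ∎
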